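\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1_m}

\title{\LARGE\bf Phase-Locked Remote Synchronization of Identical Kuramoto-Sakaguchi Oscillators in Complete Bipartite Networks: a Short Proof of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillators that share neighbors can synchronize without being linked to each other. Qin, Cao, Anderson, Bassett, and Pasqualetti quantified this effect for identical Kuramoto-Sakaguchi oscillators with phase shift $\alpha\in(0,\pi/2)$, in an equally weighted complete bipartite network where $m$ \emph{mediators} connect $n>m$ other oscillators. They proved that exactly one phase-locked remote synchronization manifold is locally exponentially stable when $\tan^2\alpha<(n+m)/(n-m)$, and that all are unstable under the reverse strict inequality. We give a short, self-contained proof of their theorem. A single explicit eigenvector shows that all of these manifolds but one are unstable, without listing them or separating cases. The threshold is then read off from the remaining manifold.
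\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ynchrony} in the brain is not confined to regions that are wired together \cite{Varela}. Two neuronal populations can oscillate in phase when a third relays their signals \cite{Vicente}, and the coherence of remote cortical regions has been related to the neighbors they have in common \cite{Vuksanovic}. This behavior is an instance of \emph{remote synchronization} \cite{Bergner,Nicosia}, and the relaying units are called \emph{mediators} \cite{Zhang}.

Qin, Cao, Anderson, Bassett, and Pasqualetti \cite{Qin} isolated the role of the mediators by placing identical Kuramoto-Sakaguchi oscillators \cite{Sakaguchi} on a complete bipartite graph. When the mediators form the smaller part, they found the phase shift at which phase-locked remote synchronization loses stability. The difficulty in their theorem is that the mediators need not share a phase. Many locked states therefore compete with the stable one, and each has to be ruled out.

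\textbf{Related work}: The only proof of the full theorem that we know is the one in \cite{Qin}. It solves for all the locked states, obtaining two families in which the mediators form at most two groups. It then distinguishes three cases by the sizes of the groups, and settles the hardest through a quadratic equation whose constant term is estimated in an appendix. A star with two leaves was treated earlier in \cite{Star}. States in which each part of the network is internally in phase have also been analyzed for delayed multipartite networks \cite{Singha} and for two equally large populations with different natural frequencies \cite{Pomes}. For the classical Kuramoto model, it is standard to treat the Jacobian at a locked state as a low-rank perturbation of a diagonal matrix \cite{Mirollo,Bronski}, and we use the same structure.

\textbf{Contributions}: We prove the theorem of \cite{Qin} at full strength by a shorter argument. From that paper we keep the passage to phase differences, the block form of the Jacobian, and the observation that the suitably shifted mediator phases have a common sine. The new step is the identity \eqref{eq:identity}, valid at every remotely synchronized locked state. It produces a positive number and a vector that either form an eigenpair of the Jacobian or determine the state completely. This step replaces the list of states, the case analysis, and both appendix results of \cite{Qin}. The only result we quote is the principle of linearized stability.

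\textbf{Paper organization}: Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:further} records two by-products, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: We write $\mathcal N_k=\{1,\dots,k\}$, $\mathbf 1_k$ for the vector of $k$ ones, $I_k$ for the identity matrix, and $\mathbb S^k$ for the $k$-torus. Phases are taken modulo $2\pi$. A matrix is Hurwitz if all its eigenvalues have negative real parts.

\section{Problem Formulation}\label{sec:problem}

Each of the \emph{mediated oscillators} $1,\dots,n$ is linked to each of the mediators $r_1,\dots,r_m$, and there are no other links. Except in Proposition~\ref{prop:further}(ii), we take $1\le m<n$. We work under the hypothesis of \cite{Qin}.

\begin{assumption}\label{as:1}
Every oscillator has natural frequency $\omega$, every link has weight $1$, and the phase shift satisfies $0<\alpha<\pi/2$.
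\end{assumption}

The phases $\theta\in\mathbb S^{n+m}$ then obey
\begin{subequations}\label{eq:model}
\begin{align}
\dot\theta_i&=\omega+\sum_{q=1}^m\sin(\theta_{r_q}-\theta_i-\alpha),& i&\in\mathcal N_n,\label{eq:modela}\\
\dot\theta_{r_p}&=\omega+\sum_{j=1}^n\sin(\theta_j-\theta_{r_p}-\alpha),& p&\in\mathcal N_m.\label{eq:modelb}
\end{align}
\end{subequations}

\begin{definition}\label{def:1}
\textbf{(Phase-locked remote synchronization)} The set $\mathcal M_L$ consists of the points $\theta$ at which $\theta_1=\dots=\theta_n$ and all $n+m$ right-hand sides of \eqref{eq:model} are equal.
\end{definition}

Adding a constant to all phases leaves \eqref{eq:model} unchanged. Hence $\mathcal M_L$ is a union of invariant circles $\{\theta+\tau\mathbf 1_{n+m}:\tau\in\mathbb R\}$, which we call the \emph{remote synchronization manifolds}. Their stability is understood locally, with respect to all perturbations in $\mathbb S^{n+m}$. As in \cite{Qin}, $\mathcal M_L$ is called \emph{unstable} if each of these circles is unstable. We will also check that $\mathcal M_L$ is then unstable as a set.

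\section{Main Results}\label{sec:main}

The following is \cite[Theorem 1]{Qin}.

\begin{theorem}\label{th:main}
\textbf{(Phase-shift threshold)} Let $1\le m<n$, let Assumption~\ref{as:1} hold, and put
\[
\alpha^*=\arctan\sqrt{\frac{n+m}{n-m}}.
\]
(i) If $\alpha<\alpha^*$, exactly one remote synchronization manifold in $\mathcal M_L$ is exponentially stable.\\
(ii) If $\alpha>\alpha^*$, then $\mathcal M_L$ is unstable.
\end{theorem}

Write $\beta=2\alpha$. Two numbers govern the proof. The first, $n+m\cos\beta$, is positive because $m<n$, and this will exclude all the manifolds but one. The second,
\begin{equation}\label{eq:sign}
m+n\cos\beta=(n+m)\cos^2\alpha-(n-m)\sin^2\alpha,
\end{equation}
has the sign of $\alpha^*-\alpha$, and will decide the stability of the remaining one.

\subsection{Intermediate Results}

Let $x_i=\theta_i-\theta_1$, so that $x_1=0$, and let $y_p=\theta_{r_p}-\theta_1+\alpha$. The variables $x=(x_2,\dots,x_n)$ and $y=(y_1,\dots,y_m)$ satisfy
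\begin{subequations}\label{eq:reduced}
\begin{align}
\dot x_i&=\sum_{q=1}^m\big(\sin(y_q-x_i-\beta)-\sin(y_q-\beta)\big),\\
\dot y_p&=\sum_{j=1}^n\sin(x_j-y_p)-\sum_{q=1}^m\sin(y_q-\beta).
\end{align}
\end{subequations}
In the coordinates $(\theta_1,x,y)$, the remote synchronization manifolds are the circles $\mathbb S^1\times\{(0,y)\}$ for which $(0,y)$ is an equilibrium of \eqref{eq:reduced}, that is,
\begin{equation}\label{eq:lock}
n\sin y_p=-\sum_{q=1}^m\sin(y_q-\beta)\qquad\text{for all }p\in\mathcal N_m.
\end{equation}
Each circle has the same stability properties as its equilibrium.

Define $b,c\in\mathbb R^m$ by $b_p=\cos(y_p-\beta)$ and $c_p=\cos y_p$, and let $\sigma=b^\top\one$. The Jacobian of \eqref{eq:reduced} at $(0,y)$ is
\begin{equation}\label{eq:jac}
J=\begin{bmatrix}-\sigma I_{n-1}&0\\ *&-K\end{bmatrix},\qquad
K=n\operatorname{diag}(c)+\one b^\top.
\end{equation}
Its eigenvalues are $-\sigma$ and those of $-K$. We use linearized stability in the following form \cite[Theorem 4.7 and Corollary 4.3]{Khalil}: an equilibrium of a smooth autonomous system is exponentially stable if and only if its Jacobian is Hurwitz, and it is unstable if the Jacobian has an eigenvalue with positive real part.

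\begin{proposition}\label{prop:key}
\textbf{(Instability or a common phase)} Suppose that $n+m\cos\beta>0$ and that $y$ satisfies \eqref{eq:lock}. Then $J$ has a positive eigenvalue, or $y=\gamma\one$ for a phase $\gamma$ with $\cos\gamma>0$.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:lock}, all $\sin y_p$ have the same value $s$, and $\sum_q\sin(y_q-\beta)=-ns$. Summing the identity $\cos\beta=b_qc_q+s\sin(y_q-\beta)$ over $q$ gives $m\cos\beta=b^\top c-ns^2$. Since $c_p^2+s^2=1$, we get
\begin{equation}\label{eq:identity}
nc_p^2+b^\top c=n+m\cos\beta\qquad\text{for all }p\in\mathcal N_m.
\end{equation}
For real $\lambda$, let $v=\lambda\one-nc$. By \eqref{eq:jac} and \eqref{eq:identity}, the $p$th entry of $(\lambda I_m+K)v$ is
\begin{align}
&(\lambda+nc_p)(\lambda-nc_p)+\sigma\lambda-n\,b^\top c\nonumber\\
&\qquad=\lambda^2+\sigma\lambda-n(n+m\cos\beta),\label{eq:quad}
\end{align}
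which does not depend on $p$. This quadratic has a negative constant term, so we may choose $\lambda$ to be a positive root. Then $-Kv=\lambda v$.

If $v\ne0$, then $\lambda$ is a positive eigenvalue of $J$. If $v=0$, all the $y_p$ have cosine $\lambda/n>0$ and sine $s$, so they coincide.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{IEEEproof}
For $y=\gamma\one$, condition \eqref{eq:lock} reads
\[
(n+m\cos\beta)\sin\gamma=m\sin\beta\cos\gamma.
\]
As $n+m\cos\beta>0$, exactly one solution has $\cos\gamma>0$, namely
\begin{equation}\label{eq:gamma}
(\cos\gamma,\sin\gamma)=\frac1\rho\,(n+m\cos\beta,\;m\sin\beta),
\end{equation}
where $\rho>0$ normalizes the vector. By Proposition~\ref{prop:key}, every other equilibrium $(0,y)$ is unstable.

At the equilibrium given by \eqref{eq:gamma}, each entry of $b$ equals $\cos(\gamma-\beta)=(m+n\cos\beta)/\rho$. Therefore
\begin{equation}\label{eq:final}
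\sigma=\frac m\rho(m+n\cos\beta),\quad
K=(n\cos\gamma)I_m+\frac\sigma m\one\one^\top.
\end{equation}
If $\alpha<\alpha^*$, then $\sigma>0$ by \eqref{eq:sign}, and $K$ is symmetric positive definite. Thus $J$ is Hurwitz, which proves (i). If $\alpha>\alpha^*$, then $-\sigma$ is a positive eigenvalue of $J$. This last equilibrium is then unstable too, which proves (ii).
\end{IEEEproof}

Statement (ii) also holds for $\mathcal M_L$ regarded as one invariant set. Indeed, \eqref{eq:lock} expands to $(n+m\cos\beta)s=\sin\beta\sum_qc_q$. Since $c_q=\pm\sqrt{1-s^2}$, we have
\[
(n+m\cos\beta)^2s^2=k^2(1-s^2)\sin^2\beta
\]
for an integer $0\le k\le m$. Only finitely many values of $s$ are possible, so $\mathcal M_L$ consists of finitely many disjoint circles. Surround them by sufficiently small disjoint open neighborhoods. There are solutions that start arbitrarily close to a given unstable circle and leave its neighborhood, and by continuity they leave the union of the neighborhoods.

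The vector $v$ comes from the usual eigenvector of a rank-one perturbation of a diagonal matrix, whose entries here would be $1/(\lambda+nc_p)$. Because $c_p^2$ is independent of $p$, clearing the denominators turns these entries into $\lambda-nc_p$. When all mediators but one share a phase, \eqref{eq:quad} is, up to the sign of $\lambda$, the quadratic that appears in the proof of \cite[Proposition 2]{Qin}. Identity \eqref{eq:identity} evaluates its constant term and makes it applicable to every equilibrium $(0,y)$.

\section{Further Consequences}\label{sec:further}

Exponential stability at $\alpha=\alpha^*$ is left open in a footnote of \cite{Qin}, and the case $m\ge n$ is explored there by simulation. The proof above settles the first question and part of the second.

\begin{proposition}\label{prop:further}
\textbf{(Critical shift and additional mediators)} Let Assumption~\ref{as:1} hold.\\
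(i) If $1\le m<n$ and $\alpha=\alpha^*$, no remote synchronization manifold in $\mathcal M_L$ is exponentially stable.\\
(ii) If $2\le n\le m$ and $n+m\cos2\alpha>0$, exactly one is exponentially stable. For $m=n$ this applies to every $\alpha\in(0,\pi/2)$, and the stable manifold is that of complete synchronization.
\end{proposition}

\begin{IEEEproof}
In both cases $n+m\cos\beta>0$, which is all that Proposition~\ref{prop:key}, \eqref{eq:gamma}, and \eqref{eq:final} require. So only the equilibrium \eqref{eq:gamma} can be stable. In case (i), $\sigma=0$ and $J$ is not Hurwitz. In case (ii), $m+n\cos\beta>m-n\ge0$, so $\sigma>0$ and $J$ is Hurwitz. If $m=n$, then $n+m\cos\beta=2n\cos^2\alpha>0$, and \eqref{eq:gamma} gives $\gamma=\alpha$. This means that $\theta_{r_p}=\theta_1$ for all $p$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For identical oscillators on an equally weighted complete bipartite network with $m<n$, the threshold of \cite{Qin} follows from the signs of two numbers. Positivity of $n+m\cos2\alpha$ leaves a single candidate for stable phase-locked remote synchronization, and that candidate is exponentially stable exactly when $m+n\cos2\alpha>0$. The argument concerns locked states only. It does not address the phase-unlocked remote synchronization that \cite{Qin} observed numerically for $m>n$.

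\end{document}
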